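# The Limits of Direct Margin Boosting: Rational with Two Classes, Uncomputable with Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the convergence guarantee of the boosting method DMCBoost can be strengthened. The method runs coordinate ascent on the average of the $n'$ smallest of $n$ margins. For exact line search and an exhaustive weak learner, we prove the following: (i) with two classes, every infinite run with rational weights converges at rate $O(1/t)$ to a multiple of $1/n'$; (ii) with three or more classes and any fixed rational ratio $n'/n\in(0,1)$, the limits in $(0,1)$ of infinite runs that involve no choices are *exactly* the left-computably enumerable reals, so one fixed training set already admits no computable convergence rate; (iii) in the same setting termination is undecidable, and the number of rounds before the training error drops from a constant to zero has no computable bound. With three classes, the weak classifiers can be the set of all decision stumps on ternary attributes.

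**Categories and Subject Descriptors**

I.2 [**Artificial Intelligence**]: Learning

**Keywords**

Multi-class boosting; direct optimization; coordinate ascent; lower bounds; computability

## 1. INTRODUCTION

Boosting builds a weighted vote one classifier at a time, and a basic question about any boosting method is how many rounds it needs. Zhai, Xia and Wang [17] proposed DMCBoost, a multi-class extension of DirectBoost [16]. It first lowers the training error greedily, and then applies coordinate ascent to the average of the $n'$ smallest margins. They state that convergence follows as in the binary case, and they dispense with early stopping because the method is expected to terminate by itself. They give no rate.

Earlier work bearing on this question is of two kinds. The first studies convergence. Binary soft margins can be maximized to accuracy $\epsilon$ in $O(\epsilon^{-2}\log n)$ rounds by other boosting methods [11], and the optimal ensemble size for the binary minimum margin is known [6]. AdaBoost can cycle at a suboptimal margin [10], and it need not approach a cycle at all [14]. Coordinate methods can stall on nonsmooth objectives [15]. For a related coordinate method on a maximum of affine functions, Voráček and Werner [13] proved, under a boundedness assumption, that the iterates converge and that the updates fall below $\epsilon$ within $O(1/\epsilon)$ iterations.

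The second kind shows that iterative methods can carry out computations. The simplex method [5] and online gradient descent [3] can encode polynomial-space computations, and replicator dynamics is Turing complete [1]. Boche, Pohl and Poor [2] proved non-computability results for coordinatewise optimization of computable real functions. These results do not cover boosting, where the input is a finite table of labels and the algorithm chooses its own starting point.

In this paper we show that the convergence of DMCBoost with exact line search changes completely between two and three classes. With two classes, rational weights stay on a lattice, which forces a rational limit and a rate of $O(1/t)$. A third class lets the line search halve a weight. We use this to realize every number in $(0,1)$ that computability theory permits as a limit margin, and to show that termination is undecidable.

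In each round of margin maximization on our examples, exactly one weak classifier improves the objective. The lower bounds therefore hold for greedy, cyclic, random and any other selection among improving classifiers. The objective is positive throughout, so its global maximum is the value of a linear program. The difficulty comes entirely from the algorithm.

We borrow several standard tools: counter machines [7], the recursion theorem [9], machines whose steps take geometrically less time [4], and exact penalties for linear constraints. Our intermediate model is a continuous Petri net in which each transition fires as far as possible. Recalde, Haddad and Silva [8] simulated Turing machines by continuous Petri nets under a different, timed semantics.

## 2. CONVERGENCE OF DMCBOOST

Let $(x_1,y_1),\dots,(x_n,y_n)$ be examples with labels in $\{1,\dots,K\}$, repetitions allowed. Let $\mathcal H$ be a finite set of weak classifiers, and let $1\le n'\le n$. An ensemble $(h_1,\alpha_1),\dots,(h_t,\alpha_t)$ has scores $f(x,y)=\sum_k\alpha_k1(h_k(x)=y)$. Put
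$$m_i=f(x_i,y_i)-\max_{y\ne y_i}f(x_i,y),\qquad W=\sum_k|\alpha_k|,$$
and let $N$ be the sum of the $n'$ smallest $m_i$. The objective of [17] is
$$g=\frac{N}{n'W}.$$
Example $i$ is a training error if $m_i\le0$, so ties count as errors. A weak classifier is *improving* if appending it with some real weight strictly increases $g$.

**Algorithm 1** DMCBoost with exact search.

1. **Phase I.** Start from the empty ensemble. While the training error can be strictly decreased, append a pair $(h,\alpha)\in\mathcal H\times\mathbb R$ that minimizes it.
2. **Phase II.** While an improving classifier exists, choose one and append it with a weight that maximizes $g$.

The algorithm is invariant under scaling, so we take the first weight to have absolute value 1. We write $g_t$ for the objective after $t$ rounds of Phase II. For an infinite run, $\lim_t g_t$ is its *limit margin*.

Algorithm 1 idealizes the implementation in [17], which grows trees heuristically and searches lines by bisection. That implementation also uses $\epsilon$-relaxation when no coordinate improves. This never happens during the runs below, except after the last round of a finite run.

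### 2.1 Two Classes: Rational Limits

**THEOREM 1.** *Let $K=2$. Consider an infinite run of Phase II, from any nonzero starting ensemble, in which all weights are rational. Then there is an integer $j$ such that*
$$0<\frac{j}{n'}-g_t=O(1/t),$$
*where the implied constant depends on the run.*

From a rational start, the weights are automatically rational whenever the best weight is unique.

The rate is attained. Take $n'=2$ and two classifiers, and take four examples on which they show the four possible patterns of being right and wrong. If their net weights are $\beta_0,\beta_1$, then $N=-2\max(|\beta_0|,|\beta_1|)$. Starting from $(1,0)$, the weights $1,-2,2,-2,\dots$ on the second classifier form a run with $g_t=-1/(2t)$.

### 2.2 Three or More Classes: Uncomputable Limits

Call a run *forced* if Phase I has a unique outcome, and each round of Phase II has a unique improving classifier with a unique best weight. A real number is *left-computably enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. For $K=3$ and attributes with values in $\{1,2,3\}$, a *decision stump* is any classifier that depends on a single attribute.

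**THEOREM 2.** *Fix $K\ge3$ and a rational $\nu\in(0,1)$. A real $\xi\in(0,1)$ is the limit margin of an infinite forced run of Algorithm 1, for some finite training set and some finite $\mathcal H$ with $n'=\nu n$, if and only if $\xi$ is left-c.e. For $K=3$, one can take $\mathcal H$ to be the set of all decision stumps.*

Some left-c.e. reals are not computable [12]. For such a $\xi$ we obtain a single training set on which no computable function of $\epsilon$ bounds the number of rounds needed to reach $\xi-\epsilon$. Indeed, such a function would let us compute $\xi$.

The runs in Theorem 2 use arbitrarily small weights. The next theorem needs only three different weights, and the improvement at stake is a constant.

**THEOREM 3.** *Fix $K\ge3$ and a rational $\nu\in(0,1)$. From a counter machine with $L$ instructions, started on empty counters, one can compute a training set with $n=O_\nu(L)$ and a set of $O(L)$ weak classifiers with the following properties. The run of Algorithm 1 with $n'=\nu n$ is forced, all its weights lie in $\{\frac14,\frac12,1\}$, and:*

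*(i) If the machine executes $T$ instructions without halting, then Phase II has at least $T$ rounds. After each of the first $T$ rounds, $g<473/557$ and the training error is at least $\nu/557$.*

*(ii) If the machine halts, then the run terminates with $g\ge474/557$ and zero training error.*

*For $K=3$, one can take $\mathcal H$ to be the set of all decision stumps.*

Halting of counter machines is undecidable [7]. It is therefore undecidable whether Algorithm 1 terminates, and whether it ever fits the training set. The worst-case length of a terminating run is at least the busy beaver time of machines with $\Omega_\nu(n)$ instructions.

Early stopping does not remove the problem. Any computable rule that stops on every input must, on some input, return an ensemble as in (i) although the completed run satisfies (ii). Otherwise the rule would decide halting.

Theorem 3 also holds for a line search that locates the best weight to within less than $1/8$ and rounds it to the nearest multiple of $1/4$. Both theorems cover the value $n'=n/4$ used in [17].

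## 3. CONSTRUCTION OF THE TRAINING SETS

We translate a program into a net, and then the net into a training set. The transitions of the net become the weak classifiers, and each firing becomes a boosting round.

### 3.1 Step I: From Programs to Nets

A *counter machine* has finitely many counters holding nonnegative integers. Its instructions are increment, decrement, zero test and halt. Each instruction names its successor, or its two successors, and an empty counter is never decremented.

A *program* is a counter machine, started on empty counters, with one additional instruction, **speed**. This instruction doubles all counters and halves a quantity $u$ called the *unit*. Initially $u=1$.

A *net* has places and transitions. A transition is written "inputs $\to$ outputs", with multiplicities, and no place occurs on both sides. Let $A_{ph}$ be the multiplicity of place $p$ in transition $h$, taken positive for an output and negative for an input. A vector $\alpha$ of transition weights determines the contents $\mu=A\alpha$ of the places.

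One transition $h_0$, the *source*, has no inputs. It has weight 1 and never fires. Every other transition $h$ starts with weight 0 and has *capacity*
$$\tau_h=\min_{p:\,A_{ph}<0}\frac{\mu_p}{|A_{ph}|}.$$
It is *enabled* if $\tau_h>0$, and *firing* it adds $\tau_h$ to $\alpha_h$.

**The ring.** Fix an odd $\kappa\ge101$. Take one *ring place* for each element of $\mathbb Z_\kappa$, and one more place $b$. List the pairs $\{i,i+d\}$, for $2\le d\le(\kappa-1)/2$ and $0\le i<\kappa$, as $X_0,\dots,X_J$, ordered first by $d$ and then by $i$. These pairs are distinct, consecutive pairs are disjoint, and each ring place lies in $\kappa-3\ge98$ of them.

Let $Y_j=\{2j,2j+1\}$ for $1\le j\le7$, and let $Y_8=Y_1$. No $Y_j$ is one of the $X_t$. The ring transitions are
$$z_t:\ X_{t-1}\to X_t+b\quad(1\le t\le J),$$
$$v_1:\ Y_1+b\to Y_2,\qquad v_j:\ Y_j\to Y_{j+1}\quad(2\le j\le7).$$
Call the last 30 of the $z_t$ *late* and the others *early*. Each ring place, and also $b$, is an output of at least 60 early transitions.

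**Gadgets.** Each counter is a place, holding its value times the unit. Each copy of a gadget in Table 1 has its own entry place $q$ and its own places $r,s$ where needed. Its exits $q'$ are entry places of other gadgets. The amount $w$ arriving at $q$ is the *token*. It is passed to the exit unchanged unless the table says otherwise.

**Table 1: Gadgets**

| Gadget | Transitions | Effect |
|---|---|---|
| add $c$ | $q\to c+q'$ | $c$ gains $w$ |
| sub $c$ | $q+c\to q'$ | $c$ loses $w$, provided $\mu_c\ge w$ |
| half | $2q\to s$; $\ s\to q'$ | the token becomes $w/2$ |
| double | $q\to2s$; $\ s\to q'$ | the token becomes $2w$ |
| probe $c$ | $q+c\to r$; $\ q+r\to c+q'_0$; $\ r+c\to s$; $\ s\to c+q'_1$ | exit 0 with token $w/2$ if $\mu_c=w/2$; exit 1 with token $w$ if $\mu_c\ge2w$; $c$ is restored |
| lap | $q\to2s+X_0$; $\ 2s+X_J\to q'$ | $z_1,\dots,z_J$ each fire by $w$ |
| stop | $q\to Y_1$ | the $v_j$ start firing |

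Every instruction is translated into a lap, followed by:

- add, sub, half or stop, for increment, decrement, speed or halt respectively;
- for a zero test of $c$, the sequence half, half, add $c$, double, probe $c$. Exit 0 continues with sub $c$, double, double. Exit 1 continues with half, sub $c$, double, double.

The source is $h_0:\emptyset\to2s+X_0$, where $s$ belongs to the lap of the first instruction.

Let $P$ be the set of counter and gadget places, which we call *program places*. At any moment, let $V$ be the total weight of the transitions listed in Table 1, $B$ the total weight of the late transitions, and $U$ the least weight of an early transition. Let $Z$ and $\Lambda$ be the total weights of the $z_t$ and of the $v_j$ respectively.

**LEMMA 1.** *At most one transition is enabled at any time, and the net simulates the program. Moreover:*

*(i) An instruction started at unit $u$ adds total weight between $u$ and $(J+30)u$, by firings of sizes $u/4$, $u/2$ or $u$.*

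*(ii) At all times $V\le B\le30U$.*

*(iii) No $v_j$ fires before the program halts. Afterwards only the $v_j$ fire, each time by the final unit, and the net stops when each has weight $Z$.*

### 3.2 Step II: From Nets to Training Sets

Let $\mathcal H$ be the set of transitions. We describe an example by a *row* in $\{1,0,-1\}^{\mathcal H}$. Its true label is 1. Classifier $h$ predicts label 1, 3 or 2 according as its entry is $1$, $0$ or $-1$.

The objective has two kinds of corners, and we use both to penalize negative contents. For a ring place, two wrong labels of one example exchange the lead. For a program place, one example displaces another from the bottom $n'$. The second kind is what allows multiplicity 2. The laps keep the relevant examples at the boundary of the bottom set.

For $p\in P$, put $\sigma_p=-1$ if $p$ is the place $s$ of some gadget, and $\sigma_p=1$ otherwise. Define a *reference row* $\rho$ as follows:

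- $\rho_h=1$ for $h_0$, the $v_j$, the early transitions, and the first transition of each half, double and lap;
- $\rho_h=-1$ for the late transitions and the second transition of each lap;
- $\rho_h=0$ otherwise.

Let $\rho^p$ have entries $\rho_h+\sigma_pA_{ph}$. These lie in $\{1,0,-1\}$. This is clear when $\rho_h=0$, since such transitions have only multiplicities 1. When $\rho_h\neq0$, Table 2 lists every entry that differs from $\rho_h$.

**Table 2: Entries $\rho^p_h\ne\rho_h$ when $\rho_h\ne0$**

| Transition $h$ | $p=q$ | $p=s$ | $p=q'$ |
|---|---|---|---|
| first of half | $-1$ | $0$ | |
| first of double or lap | $0$ | $-1$ | |
| second of lap | | $1$ | $0$ |
| $h_0$ | | $-1$ | |

Choose positive even integers $\delta$ and $M$, a number $E\in\{0,M\}$, and an integer $D\ge0$. Put
$$n_0=(4\kappa+152)M+E+D,\qquad a=(4\kappa+70)M-E-D,\tag{1}$$
and assume
$$M\ge\frac{2\delta|P|}{1-\nu},\qquad a>2(\delta+E).\tag{2}$$
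The training set has five kinds of rows. Some are designated *core* rows.

**(a) Ring rows.** For each ring place $p$, and for $p=b$, take $4M$ core rows. Their entry is $-1$ on transitions with output $p$, $0$ on transitions with input $p$, and $1$ elsewhere.

**(b) Program rows.** For each $p\in P$, take $2\delta$ copies of $\rho$ and $2\delta$ copies of $\rho^p$. The former are core if $\sigma_p=1$, and the latter are core if $\sigma_p=-1$. Add core copies of $\rho$ until there are exactly $M$ core rows of this kind.

**(c) Balancing rows.** Let $c_h$ be the sum of $1-(\text{entry of }h)$ over the core rows of kinds (a) and (b). It is even and at most $32M+2M$. Take seven blocks of $21M$ core rows, indexed modulo 7. Put $\iota(z_t)=t$, $\iota(v_j)=j$, and $\iota(h)=0$ for all other $h$. Give $h$ the entry $-1$ on all of block $\iota(h)$ and on $(40M-c_h)/2$ rows of block $\iota(h)+1$. Give $h_0$ the entry $-1$ on $\delta/2$ further rows of block 1. All other entries are $1$.

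**(d) Error rows.** Take $E$ core rows equal to $1$ on the $v_j$ and $-1$ elsewhere, and $D$ core rows equal to $-1$ everywhere.

**(e) Padding rows.** So far there are $n_0$ core rows and $2\delta|P|$ others. Replicate them all by the numerator of $\nu$, and let $n'$ be the resulting number of core rows. Add non-core rows equal to $1$ everywhere until $n=n'/\nu$. This is possible by (2).

**LEMMA 2.** *Let $K\ge3$ and assume (2). The run of Algorithm 1 on this training set is forced. Phase I returns $h_0$, the rounds of Phase II are exactly the firings of the net, and throughout Phase II*
$$g=\frac1{n_0}\left(a+\frac{2E\Lambda-\delta}{W}\right).\tag{3}$$
*For $K=3$ there is a training set six times as large, with the same ratio $n'/n$, on which the run with all decision stumps is forced and has the same weights, objective values and error rates.*

## 4. CONCLUSION AND FUTURE WORKS

With exact search, the convergence guarantee of DMCBoost can be sharpened for two classes to a rational limit and a rate of $O(1/t)$. For three or more classes it admits no computable rate, even one that depends on the training set, and every left-c.e. number in $(0,1)$ occurs as a limit.

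Our lower bounds do not cover the hard margin $n'=1$, trees grown by the heuristic of [17], or bisection without rounding. Theorem 1 does not bound the time at which its rate sets in, and we do not know whether termination is decidable for two classes.

## APPENDIX

## A. PROOF OF THEOREM 1

PROOF. Write labels and predictions as $\pm1$, so that $m_i=\sum_k\alpha_ky_ih_k(x_i)$. The numbers $G_t=n'g_t=N_t/W_t$ are bounded and strictly increasing. Hence there are integers $j$ and $t_0$ with $j-1<G_t<j$ for all $t\ge t_0$.

Consider round $t+1$, where $t\ge t_0$. By negating its classifier if necessary, we may assume that its weight $\alpha$ is positive. Let $N(\theta)$ be the value of $N$ after a step $\theta\ge0$ along this classifier. It is the sum of the $n'$ smallest of $n$ functions of the form $m_i\pm\theta$. So it is concave and piecewise linear, with integer slopes. Each breakpoint has the form $(m_i-m_l)/2$, which is an integer combination of the earlier weights.

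Since $\alpha$ is optimal, $N(\theta)\le G_{t+1}(W_t+\theta)$ for all $\theta\ge0$, with equality at $\alpha$. The left slope at $\alpha$ is therefore at least $G_{t+1}$, and the right slope is at most $G_{t+1}$. Being integers, they are at least $j$ and at most $j-1$ respectively. This has two consequences.

(i) The weight $\alpha$ is a breakpoint. Choose $\lambda>0$ such that all weights up to round $t_0$ lie in $\lambda\mathbb Z$. By induction all later weights do too. They are nonzero, so $W_t\ge\lambda(t-t_0)$.

(ii) By concavity, every slope on $[0,\alpha]$ is at least $j$. Hence $jW_t-N_t$ is nonincreasing for $t\ge t_0$.

For $t>t_0$ we conclude that
$$0<j-G_t=\frac{jW_t-N_t}{W_t}\le\frac{jW_{t_0}-N_{t_0}}{\lambda(t-t_0)}.\qquad\square$$

## B. PROOF OF THEOREM 2

PROOF. Suppose that a run is forced. If its weights so far are rational, then along any coordinate $N$ is piecewise linear with computable rational pieces. The improving classifier and its unique best weight can therefore be computed, and that weight is rational. So $(g_t)$ is a computable increasing sequence of rationals, and its limit is left-c.e.

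Conversely, let $\xi_0\le\xi_1\le\cdots$ be a computable sequence of rationals with limit $\xi\in(0,1)$. Take $E=0$, and choose an odd $\kappa\ge101$ with
$$\frac{4\kappa+70}{4\kappa+152}>\xi.\tag{4}$$
By (3), it suffices to find a non-halting program, and parameters satisfying (2), such that $W$ tends to
$$W^*=\frac{\delta}{a-n_0\xi}.$$

(i) *A family of programs.* Let $(\varphi_\eta)$ be a standard enumeration of the partial computable functions of three variables. Fix a counter machine $\mathcal U$ without a halt instruction that behaves as follows. Given $\eta,M,D$ in three counters and zero elsewhere, it computes $\varphi_\eta(M,D,0),\varphi_\eta(M,D,1),\dots$ in turn. Each time a value is ready in a separate output counter, it *reports* the value by executing a marked instruction.

We define a program $\Pi(\eta,M,D)$. Let $\ell_0\ge1$ be the number of binary digits of $\max(\eta,M,D)$. The program first loads $\eta,M,D,\ell_0$ into four counters by Horner's rule. This takes $\ell_0$ speed instructions, each followed by at most four increments.

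It then runs stages $\ell=\ell_0,\ell_0+1,\dots$. Stage $\ell$ starts at unit $2^{-\ell}$, with $\ell$ stored in a counter, and has three parts.

1. Execute the next instruction of $\mathcal U$.
2. If this reports a value $k\ge1$, compute $\ell-k$ in a scratch counter and then *idle*. To idle, build $2^{\ell-k}$ by repeated doubling with ordinary instructions, and count it down to zero.
3. Execute speed, restore the counters by halving them with ordinary instructions, and increment $\ell$.

Here $k\le\ell$, because the output counter started at zero and $\mathcal U$ has executed at most $\ell$ instructions. The program has length $O(\ell_0)$.

An idle executes at least $2^{\ell-k}$ and at most $O(2^{\ell-k})$ instructions. The rest of stage $\ell$ executes $O(2^{\ell_0}+\ell)$ instructions, since the counters it handles have that size. By Lemma 1(i), there is therefore a positive integer $C$, depending only on $\mathcal U$ and $\kappa$, such that:

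- $W\le C$ after loading;
- an idle with parameter $k$ adds weight between $2^{-k}$ and $C2^{-k}$;
- the rest of stage $\ell$ adds weight at most $C(2^{\ell_0}+\ell)2^{-\ell}$.

Set $\delta=10C$, and define
$$R(\ell)=\sum_{i\ge\ell}C(2^{\ell_0}+i)2^{-i}=C(2^{\ell_0}+\ell+1)2^{1-\ell}.$$
Then $R(\ell_0)\le4C$ and $R(\ell)\to0$.

(ii) *The reported values.* Define a partial computable function $\Psi(\eta,M,D,j)$ as follows. Simulate the net of $\Pi(\eta,M,D)$ to the end of the stage containing its $j$th report, or to the end of loading if $j=0$. Let $W^{(j)}$ be the total weight and $2^{-\ell_j}$ the unit at that moment. With $a$ and $n_0$ as in (1), compute
$$\Delta_j=\frac{\delta}{a-n_0\xi_j}-W^{(j)}-R(\ell_j).$$
If $\Delta_j\le0$, return 0. Otherwise return the least $k\ge1$ with $C2^{-k}\le\Delta_j$.

The recursion theorem [9] states that for every partial computable $\Psi$ there is an index $\eta$ with $\varphi_\eta(M,D,j)=\Psi(\eta,M,D,j)$ for all arguments. Fix such an $\eta$. It does not depend on $M$ or $D$.

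(iii) *The parameters.* For positive even $M$, let $D\ge0$ be the largest integer with $a-n_0\xi>0$. It exists by (4), and $D=O(M)$. Increasing $D$ by one decreases $a-n_0\xi$ by $1+\xi<2$. Hence $0<a-n_0\xi\le2$, and $W^*\ge5C$.

We have $|P|=O(\log M)$ and $a>\xi M$. So (2) holds for all large even $M$. Fix one.

(iv) *The limit.* The simulation defining $\Psi(\eta,M,D,j)$ needs only the values $\varphi_\eta(M,D,i)$ with $i<j$. Also $a-n_0\xi_j>0$. By induction all these values are defined, and the program reports infinitely often.

We claim that $W^{(j)}+R(\ell_j)\le W^*$ for every $j$. For $j=0$ the left side is at most $5C$. From $j$ to $j+1$, the weight added outside an idle is at most $R(\ell_j)-R(\ell_{j+1})$. The idle, if there is one, adds at most $\Delta_j$. Therefore
$$W^{(j+1)}+R(\ell_{j+1})\le\max\left\{W^{(j)}+R(\ell_j),\ \frac{\delta}{a-n_0\xi_j}\right\}\le W^*.$$

Thus $W$ tends to a limit $W_\infty\le W^*$, and $\Delta_j\to W^*-W_\infty$. If this difference were positive, the reported values would eventually be positive and bounded. Infinitely many idles would then each add a fixed positive weight, which is impossible. Hence $W_\infty=W^*$.

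Lemma 2 now gives an infinite forced run with limit margin $\xi$, together with the version for stumps. $\square$

## C. PROOF OF THEOREM 3

PROOF. Regard the machine as a program without speed instructions. Take $\kappa=101$, $\delta=2$, $E=M$ and $D=0$, where $M$ is the least even integer that is at least $4|P|/(1-\nu)$. Then $n_0=557M$ and $a=473M$, and (2) holds. The net has $O(L)$ places and transitions, so $n=O_\nu(L)$.

By Lemmas 1 and 2, the run is forced and its weights lie in $\{\frac14,\frac12,1\}$. Lemma 2 also transfers the conclusions below to stumps.

(i) Each instruction takes at least one round. Until the machine halts we have $\Lambda=0$, so (3) gives $g<a/n_0=473/557$. During this time the rows of kind (d) receive votes only for label 2. They form a fraction $\nu/557$ of the training set.

(ii) If the machine halts, the run ends with weight $Z$ on each $v_j$. At least one lap has been completed, so $1+V\le1+B\le Z$. Hence $W=1+V+8Z\le9Z$, and by (3),
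$$n_0g-a\ge\frac{14MZ-2}{9Z}\ge M.$$
This gives $g\ge474/557$.

In every row, at most two of the seven $v_j$ have an entry other than 1. The true label therefore receives weight at least $5Z>W/2$, and the training error is zero. $\square$

## D. PROOF OF LEMMA 1

PROOF. Suppose that the entry place of one gadget holds $w$, and that all other places, apart from counters and $b$, are empty. Every transition of Table 1 has an input among the places $q,r,s$ of its own gadget. So no transition of another gadget is enabled until the token leaves. Ring transitions are disabled while the ring is empty. The effects of add, sub, half and double are now immediate.

In a probe, only $q+c\to r$ is enabled at first. There are two cases.

- If $\mu_c=w/2$, it leaves $(\mu_q,\mu_r,\mu_c)=(w/2,w/2,0)$. Only $q+r\to c+q'_0$ is then enabled. It empties $q$ and $r$, restores $c$, and passes on $w/2$.
- If $\mu_c\ge2w$, it leaves $\mu_q=0$, $\mu_r=w$ and $\mu_c\ge w$. Only $r+c\to s$ is then enabled, and after it only $s\to c+q'_1$. Both fire by $w$, and $c$ is restored.

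In a lap, the first transition puts $2w$ on $s$ and $w$ on both places of $X_0$. Every transition with an input on the ring needs a specific pair of ring places, and the pairs $X_t,Y_j$ are all distinct. Hence $z_1,\dots,z_J$ are enabled one at a time, in order, and each fires by $w$. The second transition of this lap is then the only enabled one. It empties $s$ and the ring. The source starts the net inside the first lap with $w=1$.

In a zero test at unit $u$, the first four gadgets add $u/4$ to $c$ and leave the token $w=u/2$. If the counter was zero, then $\mu_c=w/2$. Otherwise $\mu_c\ge u=2w$. So the probe branches correctly, and each branch removes the extra $u/4$ and restores the token $u$. A speed instruction halves the token and leaves the counter places unchanged, which doubles their values measured in units. This proves that the net simulates the program.

(i) An instruction consists of a lap and at most nine further gadgets, each firing at most three times. The firing sizes are $u/4$, $u/2$ or $u$, by the computations above. The lap fires each $z_t$ by $u$.

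(ii) The $z_t$ fire in order, by equal amounts within each lap. So no late transition ever outweighs an early one, and $B\le30U$. A pass through $z_1,\dots,z_J$ at unit $u$ adds $30u$ to $B$. Between its end and the start of the next pass, the transitions of Table 1 fire at most 29 times, each time by at most $u$. They fire at no other times. Hence $V\le B$.

(iii) A pair $Y_j$ is occupied only after a stop gadget has fired. At that moment all gadget places are empty, and $b$ holds $Z$, which is an integer multiple of the final unit $u$. The transitions $v_1,\dots,v_7$ then fire cyclically by $u$, one at a time. After $Z/u$ cycles, $b$ is empty and nothing is enabled. $\square$

## E. PROOF OF LEMMA 2

PROOF. Replication multiplies $N$, $n'$ and all error counts by a common factor, and the argument works for any number of padding rows. We may therefore write the proof with $n'=n_0$.

Let $\gamma_h$ be the sum of the entries of $h$ over the core rows. The core rows of kinds (a), (b) and (c) contribute $c_h+42M+(40M-c_h)=82M$ to $n_0-\gamma_h$, with an extra $\delta$ for $h_0$. Including kind (d), we obtain
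$$\gamma_{h_0}=a-\delta,\qquad\gamma_{v_j}=a+2E,\qquad\gamma_h=a\ \text{ for all other }h.$$

(i) *An upper bound at every point.* For a row $\omega$ and any real vector $\alpha$ of net weights, let $w_1,w_2,w_3$ be the scores of labels 1, 2 and 3. The unnormalized margin satisfies
$$m\le w_1-\max(w_2,w_3)=\langle\omega,\alpha\rangle-(w_3-w_2)_+,\tag{5}$$
with equality if $\alpha\ge0$.

For a ring row of place $p$, we have $w_2-w_3=\mu_p$. For a program place $p$, the value of $\langle\omega,\alpha\rangle$ on its non-core rows minus the value on its core rows is $\mu_p$, for either sign of $\sigma_p$.

Now $N$ is at most the sum of the margins of any $n_0$ rows. Choose the core rows, but for each $p\in P$ with $\mu_p<0$ replace its $2\delta$ core rows by its $2\delta$ non-core rows. This gives
$$N(\alpha)\le\sum_h\gamma_h\alpha_h-4M\sum_{p\notin P}(-\mu_p)_+-2\delta\sum_{p\in P}(-\mu_p)_+.\tag{6}$$

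(ii) *Equality along the run of the net.* At every state of the net, $\alpha\ge0$ and $\mu\ge0$. We first check that $w_3\le w_2$ in every row. For kind (a) this says $\mu_p\ge0$. For kind (b), zero entries occur only on transitions of Table 1, while all late transitions have entry $-1$. So $w_3\le V\le B\le w_2$. The remaining rows have no zero entries. By (5), every margin equals $\langle\omega,\alpha\rangle$.

Next we compare the rows with $\rho$. By Lemma 1(ii),
$$\langle\rho,\alpha\rangle\ge W-2B-2V\ge W-120U.$$
Each row of kind (a), (c) or (d) has entry $-1$ on at least 60 early transitions, so its margin is at most $W-120U$. The row $\rho^p$ has margin $\langle\rho,\alpha\rangle+\sigma_p\mu_p$, and a padding row has margin $W$.

Thus every core margin is at most $\langle\rho,\alpha\rangle$, and every other margin is at least this value. The core rows form a bottom set, and
$$N=\sum_h\gamma_h\alpha_h=aW+2E\Lambda-\delta.\tag{7}$$
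Write $G=N/W$. Since $W\ge1$, we have $G\ge a-\delta>0$.

(iii) *Phase II.* Fix a state of the net. Let $N(\theta)$ be the value of $N$ after appending $h$ with weight $\theta$. By (6) and (7),
$$N(\theta)\le N+\gamma_h\theta\qquad\text{for all real }\theta.\tag{8}$$
A negative weight decreases $N$ and increases $W$, so it does not improve $g$. The source is not improving, since $\gamma_{h_0}\le G$.

Let $h\ne h_0$ have capacity $\tau\ge0$. Beyond $\theta=\tau$, some input place of $h$ becomes negative at rate at least 1. If $h$ is not a $v_j$, the penalty in (6) then grows at rate at least $2\delta$. If $h=v_j$, it grows at rate at least $4M$, and $a+2E-4M\le a-2\delta$. In both cases, for $\theta\ge0$,
$$N(\theta)\le N+\gamma_h\min(\theta,\tau)+(a-2\delta)(\theta-\tau)_+.\tag{9}$$

Since $a-2\delta<G$, a transition with $\tau=0$ is not improving.

Suppose instead that $\tau>0$. Then $\gamma_h>G$. Indeed, (7) always gives $G<a+2E$. A transition other than the $v_j$ is enabled only while $\Lambda=0$, and then $G<a$. So the right side of (9), divided by $W+\theta$, strictly increases up to $\theta=\tau$ and strictly decreases afterwards. At $\theta=\tau$ we reach the next state of the net, where (7) shows that (9) is an equality.

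Hence the improving classifiers are exactly the enabled transitions, and the unique best weight is the capacity. Equation (3) follows from (7).

(iv) *Phase I.* The source has no zero entry, and has entry 1 on every non-core row. It therefore makes exactly $(n_0-a+\delta)/2<n_0/2$ errors.

A classifier $h$ with $\zeta_h$ zero entries makes at least $(n_0-\gamma_h+\zeta_h)/2$ errors. Each $z_t$ and $v_j$ has two ring inputs, so $\zeta_h\ge8M$. Each transition of Table 1 has a zero in $\rho$ or in Table 2, so $\zeta_h\ge2\delta$. Since $E,\delta\le M$, every $h\ne h_0$ makes strictly more errors than $h_0$.

As $K\ge3$, a single classifier with nonpositive weight produces a tie on every example. The first round thus selects $h_0$, with weight 1.

Now append any classifier $h$ with any weight $\theta$. If $\theta\le1$, a unique top label can only be the prediction of $h_0$. If $\theta>1$, the top label is the prediction of $h$. In neither case does the error decrease, so Phase I ends.

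(v) *Decision stumps.* Let $K=3$. Give each example one attribute for each $h\in\mathcal H$, equal to the prediction of $h$. Replace the example by its six images under the permutations $\pi$ of $\{1,2,3\}$, applied to the label and to all attributes. Multiply $n'$ by six.

A stump applies a map $\psi:\{1,2,3\}\to\{1,2,3\}$ to some attribute $h$. The stumps with $\psi$ the identity reproduce the original margins. It remains to exclude the others. Suppose that $\psi$ has $F\le2$ fixed points, and put $\lambda=(F-1)/2\in\{-\frac12,0,\frac12\}$.

For uniform $\pi$, the label $\pi^{-1}\psi\pi(y)$ equals $y$ with probability $F/3$. It equals each other label with probability $(3-F)/6$. These probabilities differ by $\lambda$.

If $h$ has accuracy $\beta$, the stump therefore has accuracy $\frac13+\lambda(\beta-\frac13)$. By (iv), the accuracy of $h_0$ is at least $\beta$ and exceeds $\frac12$. It is thus strictly larger than that of the stump, and Phase I is unchanged.

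For Phase II, append the stump with weight $\theta$. Undo the permutations and average the six score vectors of an original example. Up to a constant added to all labels, the average is the score vector obtained by appending $h$ with weight $\lambda\theta$. The margin is a concave function of the scores and ignores such constants. So the six margins sum to at most six times the margin of that original example after this step.

Apply this to $n_0$ original rows that attain $N(\lambda\theta)$. By (8), the sum of the $6n_0$ smallest new margins is at most
$$6N(\lambda\theta)\le6\left(N+\tfrac12\gamma_h|\theta|\right).$$
By (2), $\gamma_h/2\le a/2+E<a-\delta\le G$. The stump is therefore not improving, and the run is unchanged. $\square$
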